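# Nearly Exact In-Context SARSA Transformers Provably Forget the Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang and Lai (2026) show that a linear self-attention block can implement SARSA, and that gradient flow converges locally and exponentially to the exact weights. We determine how much policy improvement this convergence guarantees. For almost every weight near the exact ones, we construct orthonormal features for a fixed small MDP on which the deployed transformer converges to a point that does not depend on the rewards. It then prefers the worse action forever, while exact SARSA prefers the better one after every update. The failure needs unused feature dimensions, and for bandits one is enough, even with random features. With orthonormal features, a block with weight error $\varepsilon$ tracks SARSA for order $\varepsilon^{-2}$ updates, and a matching lower bound shows that this order is sharp. A decay term, placed in two attention sub-blocks that training leaves at zero, restores tracking for all time.

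## 1 Introduction

In-context learning lets a model with frozen weights adapt to a task through its input. For linear regression, attention can implement gradient descent, and training can find such weights (von Oswald et al., 2023; Zhang et al., 2024).

In-context reinforcement learning (ICRL) has followed a similar path. Wang et al. (2025) implement temporal-difference (TD) policy evaluation. Liang and Lai (2026) implement SARSA and actor-critic with a block that outputs the updated parameter, so that it can be run in a closed loop with the environment. They also prove local convergence of teacher-mimicking training. Mo et al. (2026) prove analogous results for Q-learning. Since training stops at a finite time, these results raise a question:

> *For how long does a transformer with nearly exact weights keep improving its policy?*

Liang and Lai report that their trained block follows its teacher over long deployments, and read this as convergence of the weights carrying over to the policy. Two points are left open. First, their theorem controls one update on bounded prompts, whereas a deployed block writes its own future prompts. Second, the feature dimension in their main SARSA experiment equals the number of state-action pairs, although the same block accepts smaller tasks.

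In this work, we address both points. Our contributions are as follows:

- **Counterexample.** Almost every sufficiently accurate block permanently prefers the worst policy of a fixed MDP, for suitable orthonormal features (Theorem 3.1). Longer training does not remove this failure (Corollary 3.1).
- **Dimension threshold.** One unused feature dimension makes a bandit with random features fail (Theorem 3.2). With none, the block tracks SARSA forever (Theorem 3.3).
- **Sharp horizon.** Weight error $\varepsilon$ allows order $\varepsilon^{-2}$ reliable updates (Theorem 3.3), and no more in almost every direction of error (Theorem 3.4). Decay at rate $\varepsilon$ removes this limit.

**Additional related work:** Appendix A discusses further work, including parameter drift in adaptive filters, the closest classical phenomenon.

## 2 Preliminaries

### 2.1 Transformer architecture

A transition with current feature $\phi\in\mathbb R^d$, next feature $\phi^+$ and reward $r$ is encoded as the token $x=(\phi;\gamma\phi^+;r)$. A prompt contains a window of $n$ tokens and the vector $\tilde w=(1;w)$. Write $\langle\cdot\rangle$ for the average over the window. By Lemma C.1 of Liang and Lai, their block outputs

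$$
w+V\langle xx^\top\rangle P\tilde w+\tfrac1n\bar V_{22}\,\tilde w\,\tilde w^\top P_{22}\tilde w. \tag{1}
$$

Here $\theta=(P,V)\in\mathbb R^{(2d+1)\times(d+1)}\times\mathbb R^{d\times(2d+1)}$ is their effective parameter $(P_{12},\bar V_{21})$. They initialize $P_{22}$ and $\bar V_{22}$ at zero, where gradient flow keeps them. These blocks are zero below unless stated otherwise. We partition

$$
P=[\,m_0\ \ M\,],\qquad M=[M_1;M_2;m_3^\top],\qquad V=[\,V_1\ \ V_2\ \ v_3\,],
$$

with $M_1,M_2,V_1,V_2\in\mathbb R^{d\times d}$. Unmarked norms are Euclidean or operator norms.

### 2.2 Markov decision process

A task is a finite MDP with discount $\gamma\in[0,1)$ and $k\le d$ state-action pairs. Rewards lie in $[-1,1]$ and, given the current pair, are drawn independently of the past and the next state. Pair $i$ has feature $Fe_i$, where $F\in\mathbb R^{d\times k}$ is a *frame*, meaning $F^\top F=I$. The action-value table is $Q=F^\top w$, so there is no approximation error.

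### 2.3 SARSA and closed-loop deployment

Fix a step size $\alpha\in(0,1]$. The exact weights $\theta^\star$ are

$$
m_0^\star=(0;0;1),\qquad M^\star=[-I;I;0],\qquad V^\star=[\,\alpha I\ \ 0\ \ 0\,].
$$

For every frame they give batch tabular SARSA,

$$
\hat Q_{t+1}=\hat Q_t+\alpha\big\langle e_i\,(r+\gamma\hat Q_t(j)-\hat Q_t(i))\big\rangle_t,\qquad \hat Q_0=0, \tag{2}
$$

where $i$ and $j$ are the current and next pairs of a token.

The rescaling $(P,V)\mapsto(cP,c^{-1}V)$, $c\neq0$, does not change (1). Let $\mathcal U_\varepsilon$ be the set of $\theta$ that satisfy $\|P-P^\star\|<\varepsilon$ and $\|V-V^\star\|<\varepsilon$ after some rescaling. We always work with such a rescaling. Under their richness and initialization conditions, Theorem 3.2 of Liang and Lai places the gradient flow of the imitation loss $\mathcal L$ in $\mathcal U_{Ce^{-\mu\tau}}$ at training time $\tau$, for some $C,\mu>0$.

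Deployment starts from $w_0=0$. Window $t$ starts at the last state of the previous window. Its actions are greedy for $F^\top w_t$, except that each is uniformly random with probability $p\in(0,1]$. The block then computes

$$
w_{t+1}=w_t+V\langle x\,\delta\rangle_t,\qquad \delta=x^\top P\tilde w_t. \tag{3}
$$

At $\theta^\star$, the attention score $\delta$ is the TD error.

## 3 Main Results

Section 3.1 gives the counterexample, Section 3.2 treats random features, and Section 3.3 determines the reliable horizon.

### 3.1 Nearly exact transformers can forget the reward

We start with a conservation law.

**Proposition 3.1 (Conservation law).** *Let the columns of $G$ be a basis of a subspace containing all tokens, and suppose that $K=G^\top MVG$ is invertible. Put $q_t=G^\top P\tilde w_t$. Then*

$$
w_t=w_\infty+VGK^{-1}q_t,\qquad w_\infty:=-VGK^{-1}G^\top m_0. \tag{4}
$$

*The point $w_\infty$ depends only on $\theta$ and the subspace.*

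*Proof.* Write $\langle x\delta\rangle_t=Gb_t$. Then $w_{t+1}-w_t=VGb_t$ and $q_{t+1}-q_t=Kb_t$, so $w_t-VGK^{-1}q_t$ is constant. A change of basis cancels in the formula for $w_\infty$. ∎

If rewards are random, the span of the tokens contains the reward axis and does not depend on the reward values. Thus $w_\infty$ carries no information about which action is better. Exact SARSA escapes this conclusion because its matrix $K$ is singular. The following task shows that $w_\infty$ can attract the closed loop.

**The ring.** The states $0,\dots,\ell-1$ are visited cyclically. State $0$ has two actions, $+$ and $-$. Every other state has one action and reward zero, so $k=\ell+1$. The reward laws of $+$ and $-$ are *admissible* if both have variance at least $\sigma^2$. In the *benchmark ring*, they are uniform on $\{\frac12,1\}$ and $\{-1,-\frac12\}$, respectively.

**Assumption 1 (Ring length).** We have $\gamma>0$, $2\le\ell\le n$, $d\ge\ell+3$, $0<\sigma\le\frac14$, and

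$$
\varrho^{\ell}<\frac{p\sigma^2}{4},\qquad\text{where }\ \varrho:=\gamma^2\frac{\lceil n/\ell\rceil}{\lfloor n/\ell\rfloor}.
$$

For any $\gamma\in(0,1)$, $p$ and $\sigma$, this holds for some $\ell$ once $n$ and $d$ are large. The experimental values of Liang and Lai ($d=36$, $n=20$, $\gamma=0.5$, $p=0.1$) allow $\ell=5$ and $\sigma=\frac14$, since $1/1024<1/640$.

**Theorem 3.1 (Permanent failure of policy improvement).** *Under Assumption 1, there are $\varepsilon_0>0$ and an open subset $\mathcal G\subset\mathcal U_{\varepsilon_0}$ of full Lebesgue measure with the following property. For each $\theta\in\mathcal G$ there is a nonempty open set of frames for which:*

1. *The iterates $w_t$ converge almost surely to a deterministic point, which is the same for all admissible reward laws.*
2. *On the benchmark ring, almost surely, the greedy action is $-$ for all sufficiently large $t$.*

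*In contrast, on the benchmark ring, (2) satisfies $\hat Q_t(+)-\hat Q_t(-)\ge\alpha/(4n)$ for all $t\ge1$ and every sequence of windows.*

**Corollary 3.1 (Trained weights).** *Let the training prompts have any bounded distribution. For almost every initialization, gradient flow meets $\mathcal U_{\varepsilon_0}\setminus\mathcal G$ only at isolated times. If such a flow converges to exact weights, then Theorem 3.1 applies at all sufficiently large training times, except isolated ones.*

The proofs are in Appendix D. Errors in $V$ write into directions of $w$ that no feature uses. Errors in $P$ read those directions back into the attention scores, until the scores vanish on every token.

The main difficulty is that the errors in different blocks may have arbitrarily different sizes, so a Taylor expansion does not decide stability. We instead find a frame at which this feedback is exactly zero, and then rotate the frame to make the feedback stable.

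### 3.2 One unused dimension is enough

The frames in Theorem 3.1 depend on $\theta$. For bandits, they can be drawn at random.

**Theorem 3.2 (Random features).** *Consider one state with $k\ge2$ actions, $\gamma=0$, reward variances at least $\sigma^2>0$, and $d=k+1$. Draw $F$ uniformly among frames. There is $\varepsilon_0>0$ such that the following holds for almost every $\theta\in\mathcal U_{\varepsilon_0}$. Let $\vartheta\in(0,\pi)$ be the angle between $-M_1^{-\top}m_3$ and $V_1^{-1}v_3$.*

1. *On an event of probability $\vartheta/\pi$ for $F$, the iterates converge almost surely to a point independent of the reward laws. Conditionally on this event, the limiting greedy action is uniformly distributed.*
2. *For almost every other $F$, $\mathbb E\|w_t\|^2$ grows exponentially.*

The proof is in Appendix E. Since $\vartheta$ is an angle, shrinking the errors does not by itself make the first case rare.

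### 3.3 The reliable horizon has order $\varepsilon^{-2}$

We first give a tracking guarantee, which also covers a repair. Setting $P_{22}=\operatorname{diag}(1,0,\dots,0)$ and $\bar V_{22}=-n\eta\,[\,0\ \ I_d\,]$ in (1) adds $-\eta w_t$ to (3). The original block has $\eta=0$.

**Theorem 3.3 (Tracking).** *Fix a communicating MDP and $d,n,\alpha,p$. There is $C$ such that the following holds for every frame, $\theta\in\mathcal U_\varepsilon$ and $\eta\ge0$. Let $\hat Q_t$ follow (2) on the windows collected by the transformer, and put*

$$
\beta_t:=\varepsilon+\eta+\varepsilon^2\min\{t,1/\eta\}\,\mathbf 1_{\{d>k\}}.
$$

*Whenever $\beta_t\le1/C$,*

$$
\mathbb E\|F^\top w_t-\hat Q_t\|_\infty+\mathbb E\|(P-P^\star)\tilde w_t\|\le C\beta_t.
$$

The proof is in Appendix F. The error is $O(\varepsilon)$ for all time if $\eta=\varepsilon$, or if $\eta=0$ and $d=k$. For $\eta=0$ and $d>k$, the guarantee lasts order $\varepsilon^{-2}$ updates. This order cannot be improved.

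**Theorem 3.4 (Matching lower bound).** *Let $\eta=0$ and $\theta=\theta^\star+\varepsilon\Delta$.*

1. *Fix any task and frame with $d\ge2k+1$ and positive reward variance at every pair. For almost every $\Delta$ there is $C$ such that, for all small $\varepsilon>0$,*
$$
\max_{t\le C\varepsilon^{-2}}\ \mathbb E\sup_x\big|x^\top(P-P^\star)\tilde w_t\big|\ge1/C,
$$
*where $x$ ranges over the possible tokens.*
2. *Under Assumption 1, for almost every $\Delta$ there are a frame for the benchmark ring and a constant $C$ such that, for all small $\varepsilon>0$ and all $t\ge1$,*
$$
1-C(\varepsilon+\varepsilon^2t)\ \le\ \Pr(\text{the greedy action at time }t\text{ is }+)\ \le\ Ce^{-\varepsilon^2t/C}.
$$

The proof is in Appendix G. Part 1 shows that on every small noisy task, the attention scores depart from the TD errors by a constant. In part 2, the transformer learns the optimal policy, keeps it with high probability for $t\ll\varepsilon^{-2}$, and has lost it for $t\gg\varepsilon^{-2}$.

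## 4 Conclusion

Combined with Theorem 3.3, the convergence theorem of Liang and Lai guarantees order $e^{2\mu\tau}$ reliable updates after training time $\tau$. It cannot be strengthened to policy improvement at all deployment times, even for a fixed small MDP with orthonormal features. Tracking for all time is recovered when the task uses every feature dimension, or when the block includes a small decay term.

### 4.1 Limitations

We treat SARSA with linear attention and orthonormal features, and make no claim about actor-critic. The counterexamples use random rewards. Sharpness is proved along almost every ray from $\theta^\star$, not along each training path. We do not compute $\varepsilon_0$ or run experiments, so we make no claim about any particular released checkpoint.

## References

- B. D. O. Anderson. Adaptive systems, lack of persistency of excitation and bursting phenomena. *Automatica*, 1985.
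- R. D. Gitlin, H. C. Meadors, and S. B. Weinstein. The tap-leakage algorithm. *Bell System Technical Journal*, 1982.
- M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *JACM*, 1995.
- H. Liang and L. Lai. Transformers provably implement in-context reinforcement learning with policy improvement. arXiv:2605.05755, 2026.
- Y. Mo, Y. Zhao, and F. Kong. From policy evaluation to off-policy control: Provable emergence of in-context Q-learning. arXiv:2610.18057, 2026.
- S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.
- A. H. Sayed, T. Y. Al-Naffouri, and V. H. Nascimento. Energy conservation in adaptive filtering. In *Nonlinear Signal and Image Processing*, CRC Press, 2003.
- D. Schnurr, F. Sarnthein, T. Hofmann, and I. Schlag. Adapting linear-time architectures for tabular in-context learning. arXiv:2609.36337, 2026.
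- W. A. Sethares, D. A. Lawrence, C. R. Johnson, and R. R. Bitmead. Parameter drift in LMS adaptive filters. *IEEE Trans. ASSP*, 1986.
- K. S. Tsakalis. Bursting scenaria in adaptive algorithms: Performance limitations and some remedies. *Kybernetika*, 1997.
- J. von Oswald et al. Transformers learn in-context by gradient descent. *ICML*, 2023.
- J. Wang, E. Blaser, H. Daneshmand, and S. Zhang. Transformers can learn temporal difference methods for in-context reinforcement learning. *ICLR*, 2025.
- Z. Xie, X. Liu, R. Chandra, and S. Zhang. Convergence and emergence of in-context reinforcement learning with chain of thought. arXiv:2605.07123, 2026.
- R. Zhang, S. Frei, and P. L. Bartlett. Trained transformers learn linear models in-context. *JMLR*, 2024.

## A Additional Related Works

**Iterated in-context updates.** Xie et al. (2026) prove convergence of iterated in-context TD updates, with exact weights, a fixed policy and features that span $\mathbb R^d$. Our results concern inexact weights and a policy that changes in the loop. Schnurr et al. (2026) observe empirically that the hidden state of causal linear attention drifts on long contexts. The general danger of compounding errors under imitation training is analyzed by Ross and Bagnell (2010).

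**Drift in adaptive systems.** It is classical that small disturbances move parameters along unexcited directions (Sethares et al., 1986), and that poor excitation can cause bursts of error (Anderson, 1985). Tsakalis (1997) derives worst-case performance lower bounds from such bursts. In our setting, the perturbation is a fixed generic error in the algorithm, and the task is stationary. The outcome is convergence to a reward-independent point.

The decay repair is the classical leakage device (Gitlin et al., 1982). What we add is its placement in the block and the bound in Theorem 3.3. Our Lyapunov identity is in the style of energy arguments for adaptive filters (Sayed et al., 2003).

## B Supporting Lemmas

For the ring, index the pairs by $+,-,1,\dots,\ell-1$. Put $\chi=(e_+-e_-)/2$, and define $T$ by

$$
Te_\pm=e_1,\qquad Te_s=e_{s+1}\quad(1\le s\le\ell-2),\qquad Te_{\ell-1}=(e_++e_-)/2.
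$$

Then $T$ is column-stochastic and $T\chi=0$. For a token from $i$ to $j$, let $\nu=(\nu_1;r)$. Here $\nu_1=\pm1$ is the next action if $i=\ell-1$, and $\nu_1=0$ otherwise. Thus $e_j=Te_i+\nu_1\chi$, and

$$
x=Xe_i+Z\nu,\qquad X=\begin{bmatrix}F\\ \gamma FT\\0\end{bmatrix},\qquad Z=\begin{bmatrix}0&0\\ \gamma F\chi&0\\0&1\end{bmatrix}.
$$

For the bandit, take $T=0$, $Z=(0;0;1)$ and $\nu=r$. In both cases $G=[X\ Z]$ has full column rank and does not depend on the reward laws.

Partition $K=G^\top MVG$ accordingly. At $\theta^\star$ we have $K_{11}=-\alpha(I-\gamma T^\top)$, $K_{12}=0$ and $K_{22}=0$. Also $K_{21}=\alpha[\gamma\chi^\top;0]$ for the ring, and $K_{21}=0$ for the bandit. Hence, for small $\varepsilon_0$, the inverse $K_{11}^{-1}$ is bounded uniformly over frames and over $\theta\in\mathcal U_{\varepsilon_0}$. Define

$$
\Pi=I-VXK_{11}^{-1}X^\top M,\qquad Y=\Pi VZ,\qquad S=Z^\top MY=K_{22}-K_{21}K_{11}^{-1}K_{12}.
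$$

Note that $\Pi VX=0$ and $X^\top M\Pi=0$. We use the coordinates $\xi_t=(u_t;y_t)$, where

$$
u_t=\alpha K_{11}^{-1}X^\top P\tilde w_t,\qquad y_t=Z^\top P\tilde w_t-K_{21}u_t/\alpha.
$$

If $S$ is invertible, so is $K$, and block elimination turns (4) into

$$
w_t-w_\infty=VXu_t/\alpha+YS^{-1}y_t. \tag{5}
$$

**Lemma B.1 (Stability).** *There are $\varepsilon_0\in(0,1)$ and $c,C>0$, depending only on $d,k,n,\alpha,\gamma,p,\sigma$, such that the following holds for $\theta\in\mathcal U_{\varepsilon_0}$.*

1. *For an admissible ring under Assumption 1, suppose that*
$$
\|S/\kappa+I\|<\varepsilon_0\quad\text{for some }\kappa\in(0,\varepsilon_0). \tag{6}
$$
*Then $\mathbb E\|\xi_t\|^2\le Ce^{-c\kappa t}$.*
2. *For the bandit of Theorem 3.2, the same bound holds with $\kappa=|S|$ if $S<0$. If $S>0$, then $\mathbb Ey_t^2$ grows exponentially.*

**Lemma B.2 (Frames with a prescribed range).** *If $N\in\mathbb R^{d\times d}$ is small enough, there is a continuous map $H\mapsto F(H)$ from frames to frames such that $F=F(H)$ satisfies*

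$$
F\chi=H\chi,\qquad\operatorname{range}(F+NFT)=\operatorname{range}H.
$$

**Lemma B.3 (Steering).** *Let $k\ge3$, $\|f\|=\|\chi\|$ and $B\in\mathbb R^{d\times2}$, with $\operatorname{rank}[f\ B]=3$. Let $\mathcal H$ be the set of frames with $H\chi=f$, and choose $H_0\in\mathcal H$ whose range contains that of $B$. Suppose that $\Lambda:\mathcal H\to\mathbb R^{2\times d}$ is continuous, $\Lambda(H)H=0$ for all $H$, and $\operatorname{rank}\Lambda(H_0)=2$. Then there are $H_\kappa\in\mathcal H$ with $\Lambda(H_\kappa)B/\kappa\to-I$ as $\kappa\downarrow0$.*

## C Proof of Supporting Lemmas

### C.1 Proof of Lemma B.1

All constants are uniform in $\theta$, $F$, $\kappa$ and the reward laws. We drop the index $t$, and write $\mathbb E_t$ for expectation given the past windows.

**Step 1: Reduced dynamics.** Since $q_{t+1}-q_t=K\langle(e_i;\nu)\delta\rangle$,

$$
u_{t+1}-u=\alpha\langle e_i\delta\rangle+\alpha K_{11}^{-1}K_{12}\langle\nu\delta\rangle,\qquad y_{t+1}-y=S\langle\nu\delta\rangle.
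$$

Moreover, $\delta=(e_i^\top K_{11}+\nu^\top K_{21})u/\alpha+\nu^\top y$. Put

$$
g=u(i)-\nu^\top y,\qquad\delta^0=\gamma u(j)-g.
$$

The values of the blocks of $K$ at $\theta^\star$ give $\delta=\delta^0+O(\varepsilon_0\|\xi\|)$. Under (6), therefore,

$$
u_{t+1}-u=\alpha\langle e_i\delta^0\rangle+O(\varepsilon_0\|\xi\|),\qquad \frac{y_{t+1}-y}{\kappa}=-\langle\nu\delta^0\rangle+O(\varepsilon_0\|\xi\|). \tag{7}
$$

**Step 2: A pathwise inequality.** For the ring, set $c_0=\sigma^2/2$, $c_{\ell-1}=p/2$, and $c_s=1$ at the other states. Assumption 1 says that $\lambda:=\varrho/(\prod_sc_s)^{1/\ell}<1$. Set $\omega_0=1$ and define positive weights by

$$
\lambda c_s\omega_s=\varrho\,\omega_{s-1}.
$$

By the choice of $\lambda$, these equations are consistent modulo $\ell$. Give both pairs at state $0$ the weight $\omega_0$. Let $\Psi=\Psi^u+\Psi^y$, where

$$
\Psi^u=\frac1\alpha\sum_i\omega_iu(i)^2,\qquad\Psi^y=\frac{\omega_{\ell-1}y(1)^2+\omega_0y(2)^2}{\kappa}.
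$$

The first coordinate of $\nu$ is nonzero only at state $\ell-1$, and the second only at state $0$. By (7), the linear terms in the increment of $\Psi$ therefore sum to $2\langle\omega_ig\delta^0\rangle+O(\varepsilon_0\|\xi\|^2)$.

By Jensen's inequality and $\alpha\le1$, the quadratic term from $\Psi^u$ is at most $\langle\omega_i(\delta^0)^2\rangle+O(\varepsilon_0\|\xi\|^2)$. The quadratic term from $\Psi^y$ is $O(\kappa\|\xi\|^2)$. Since $2g\delta^0+(\delta^0)^2=\gamma^2u(j)^2-g^2$, we obtain

$$
\Psi_{t+1}-\Psi_t\le\big\langle\omega_i(\gamma^2u(j)^2-g^2)\big\rangle+C\varepsilon_0\|\xi\|^2. \tag{8}
$$

**Step 3: Expected decrease.** If $|\zeta|\le1$, the second-moment matrix of $(1,\zeta)$ has determinant $\operatorname{Var}\zeta$ and trace at most $2$. Hence $\mathbb E(a-b\zeta)^2\ge\frac12\operatorname{Var}(\zeta)(a^2+b^2)$ for all real $a,b$.

Let $R_s$ and $\Gamma_s$ be the conditional means of $u(i)^2$ and $g^2$ for a token leaving state $s$. The action at state $0$ has variance at least $p$, whichever action is greedy. Apply the preceding bound to the reward given the action, and to the next action. This gives

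$$
\Gamma_0\ge c_0\,(R_0+y(2)^2),\qquad\Gamma_{\ell-1}\ge c_{\ell-1}\,(R_{\ell-1}+y(1)^2),
$$

and $\Gamma_s=R_s$ at the other states.

The number $n_s$ of tokens leaving $s$ is determined by the past, and equals $\lfloor n/\ell\rfloor$ or $\lceil n/\ell\rceil$. Thus $\gamma^2n_{s-1}\le\varrho n_s$. The average in (8) has conditional mean

$$
\frac1n\sum_s\big(n_{s-1}\omega_{s-1}\gamma^2R_s-n_s\omega_s\Gamma_s\big)\le-\frac{1-\lambda}{n}\sum_sn_s\omega_s\Gamma_s\le-2c\|\xi\|^2
$$

for some $c>0$, because $n_s\ge1$ and each action has probability at least $p/2$. For small $\varepsilon_0$ it follows that

$$
\mathbb E_t\Psi_{t+1}\le\Psi_t-c\|\xi_t\|^2. \tag{9}
$$

**Step 4: The rate.** We have $c\|y\|^2\le\kappa\Psi\le C\|\xi\|^2$ and $\|\xi_0\|\le C$. After adjusting constants, (9) gives $\mathbb E\|y_t\|^2\le Ce^{-c\kappa t}$.

By convexity and (7), the increment of $\Psi^y$ is at least $-C\|y\|\|\xi\|$. Combining this with (9) and Young's inequality gives

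$$
\mathbb E_t\Psi^u_{t+1}\le(1-c')\Psi^u_t+C\|y_t\|^2
$$

with a uniform $c'\in(0,1)$. Iterating, and decreasing $c$ if necessary, yields $\mathbb E\|u_t\|^2\le Ce^{-c\kappa t}$. This proves part 1.

**Step 5: The bandit.** For either sign of $S$, take $\Psi=\|u\|^2/\alpha-y^2/S$. The increment of the second term is $-2y\langle r\delta\rangle-S\langle r\delta\rangle^2$, and $|S|\le C\varepsilon_0$. Hence (8) holds with $\gamma=0$ and unit weights. The variance bound of Step 3 gives $\mathbb E_tg^2\ge p\sigma^2\|\xi\|^2/(2k)$, so (9) holds too.

If $S<0$, Step 4 applies. If $S>0$, then $\|\xi\|^2\ge y^2\ge-S\Psi$, and (9) gives

$$
\mathbb Ey_t^2\ge S\,\mathbb E(-\Psi_t)\ge S(1+cS)^t(-\Psi_0).
$$

Finally, $-\Psi_0>0$, because $u_0=O(\varepsilon_0)$ and $y_0=1+O(\varepsilon_0)$. ∎

### C.2 Proof of Lemma B.2

For $\Xi\in\mathbb R^{d\times k}$ with $\|\Xi\|\le\frac12$, put $F_\Xi=H(I-\Xi^\top\Xi)^{1/2}+\Xi$. This is bounded and Lipschitz in $\Xi$, uniformly in $H$. For small $N$, the map

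$$
\Xi\mapsto-(I-HH^\top)NF_\Xi T
$$

is therefore a uniform contraction of this ball into itself. Its fixed point depends continuously on $H$ and satisfies $H^\top\Xi=0$ and $\Xi\chi=0$.

The first identity makes $F=F_\Xi$ a frame, and the second gives $F\chi=H\chi$. The fixed-point equation reads $(I-HH^\top)(F+NFT)=0$. Since $F+NFT$ has rank $k$ for small $N$, its range equals that of $H$. ∎

### C.3 Proof of Lemma B.3

Choose $J\in\mathbb R^{d\times2}$ with $\Lambda(H_0)J=-I$, and complete $[f\ B]$ to a basis with columns $B'$. For small $\kappa$, Gram–Schmidt applied to $[\,f,\ B-\kappa J,\ B'\,]$ gives an orthogonal matrix $O_\kappa$ that is continuous in $\kappa$.

The matrix $O_\kappa O_0^\top$ fixes $f$ and maps $\operatorname{range}[f\ B]$ onto $\operatorname{range}[f,\ B-\kappa J]$. Thus $H_\kappa=O_\kappa O_0^\top H_0$ lies in $\mathcal H$, and its range contains that of $B-\kappa J$. Hence $\Lambda(H_\kappa)B/\kappa=\Lambda(H_\kappa)J\to-I$. ∎

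## D Proof of Theorem 3.1 and Corollary 3.1

Take $\varepsilon_0<\alpha/2$ small enough for Lemma B.1, and for Lemma B.2 with $N=\gamma V_1^{-1}V_2$. Let $\mathcal B$ be the set where $\|P-P^\star\|<\varepsilon_0$ and $\|V-V^\star\|<\varepsilon_0$, without rescaling.

**Step 1: A stable frame.** Fix $f$ with $\|f\|=\|\chi\|$. All frames with $F\chi=f$ have the same $Z$. For almost every $V$, the matrix

$$
B=V_1^{-1}VZ=V_1^{-1}[\,\gamma V_2f\ \ v_3\,]
$$

satisfies $\operatorname{rank}[f\ B]=3$. Fix such a $V$, and choose $H_0$ as in Lemma B.3.

For $H\in\mathcal H$, use the frame $F(H)$ of Lemma B.2 and set $\Lambda(H)=Z^\top M\Pi V_1$. This map is continuous, and $S=\Lambda(H)B$. The matrix $VX=V_1(F+NFT)$ has the same range as $V_1H$, and $\Pi VX=0$. Therefore $\Lambda(H)H=0$.

The frame $F(H_0)$ was chosen without reference to $M$, and its matrix $G$ has rank $k+2\le d$. So $G^\top M$ has independent rows for almost every $M$. The rows of $Z^\top M\Pi$ are those of $Z^\top M$ minus combinations of the rows of $X^\top M$. They are therefore independent, and $\Lambda(H_0)$ has rank two.

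Lemma B.3 now gives a frame $F$ satisfying (6). This frame does not depend on $m_0$.

**Step 2: The limit is not a tie.** We have $f^\top VX\chi=f^\top V_1f>0$, so $f^\top VG\ne0$. Also, $K^{-1}G^\top$ is surjective. By (4), $f^\top w_\infty$ is a nonzero linear function of $m_0$, and so is nonzero for almost every $m_0$.

**Step 3: The set $\mathcal G$.** Let $\mathcal G_1$ consist of those $\theta\in\mathcal B$ for which some frame satisfies (6) and $(F\chi)^\top w_\infty\ne0$. These conditions are open in $(\theta,F)$, so $\mathcal G_1$ is open. By Steps 1 and 2 and Fubini's theorem, it has full measure in $\mathcal B$.

Let $\mathcal G$ be the union of all rescalings of $\mathcal G_1$. The rational rescalings of $\mathcal B$ cover $\mathcal U_{\varepsilon_0}$, so $\mathcal G$ has full measure there.

**Step 4: Convergence to the wrong action.** Exchanging the features of $+$ and $-$ leaves $\operatorname{range}G$, and hence $w_\infty$, unchanged. It negates $F\chi$ and conjugates $S$ by $\operatorname{diag}(-1,1)$, which preserves (6). Thus a nonempty open set of frames satisfies both (6) and $(F\chi)^\top w_\infty<0$.

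For these frames and any admissible laws, Lemma B.1 gives $\sum_t\mathbb E\|\xi_t\|^2<\infty$. By (5), $w_t\to w_\infty$ almost surely. Since $Q_t(+)-Q_t(-)=2(F\chi)^\top w_t$, both numbered claims follow.

**Step 5: Exact SARSA.** Assumption 1 gives $\gamma^\ell<\frac18$. Update (2) replaces each entry by a convex combination of that entry and its targets. By induction, $|\hat Q_t(\pm)|\le2$ and $|\hat Q_t(s)|\le2\gamma^{\ell-s}$ for $1\le s<\ell$.

Every target at state $0$ is therefore within $\frac14$ of its reward. It is at least $\frac14$ for $+$, and at most $-\frac14$ for $-$. Hence $\hat Q_t(+)\ge0\ge\hat Q_t(-)$. Each window visits state $0$, and an action taken there ends the window with $|\hat Q|\ge\alpha/(4n)$. This proves the theorem.

**Step 6: Trained weights.** By the Tarski–Seidenberg theorem, $\mathcal U_{\varepsilon_0}\setminus\mathcal G$ is semialgebraic. Being null, it lies in the zero set of a nonzero polynomial $h$.

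For bounded prompts, the squared imitation loss $\mathcal L$ is a nonnegative polynomial in $\theta$. Its gradient flow is real-analytic in $\tau$. The flow exists for all $\tau\ge0$, because $\|\theta(\tau)-\theta(0)\|^2\le\tau\mathcal L(\theta(0))$. For almost every initialization, $h(\theta(0))\ne0$, and then the zeros of $h(\theta(\tau))$ are isolated. ∎

## E Proof of Theorem 3.2

**Step 1: The sign of $S$.** Generate $F$ by drawing a uniform unit vector $e$, and then a uniform frame of $e^\perp$. The matrix $\Pi$ kills $V_1F$ and fixes $M_1^{-1}e$. Hence

$$
\Pi=\frac{M_1^{-1}ee^\top V_1^{-1}}{e^\top V_1^{-1}M_1^{-1}e},
$$

where the denominator is $-1/\alpha+O(\varepsilon_0)<0$. So $S=m_3^\top\Pi v_3$ has the sign of $(a^\top e)(b^\top e)$, with $a=-M_1^{-\top}m_3$ and $b=V_1^{-1}v_3$.

For almost every $\theta$, these two vectors are linearly independent. A uniformly random hyperplane through the origin separates them with probability $\vartheta/\pi$ (Goemans and Williamson, 1995). Thus $S<0$ with that probability, and $S\ne0$ almost surely. Lemma B.1 and (5) give convergence when $S<0$. When $S>0$, the lemma gives exponential growth of $\mathbb E\|w_t\|^2$, since $y_t$ is affine in $w_t$.

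**Step 2: The limiting action.** Both $S$ and $w_\infty$ depend on $F$ only through $e$. As $F^\top VG\ne0$, formula (4) and Fubini's theorem give $F^\top w_\infty\ne0$ for almost every $(\theta,e)$. Given $e$, the vector $F^\top w_\infty$ is then uniform on a sphere in $\mathbb R^k$. Its largest coordinate is almost surely unique, and its index is uniform. ∎

## F Proof of Theorem 3.3

Put $D_t=F^\top w_t-\hat Q_t$ and $z_t=(I-FF^\top)w_t$. We may assume $\varepsilon,\eta\le1$.

**Step 1: Error recursions.** We have $\|\hat Q_t\|_\infty\le1/(1-\gamma)$, and the exact TD error does not depend on $z_t$. Hence $|\delta|\le C(1+\|D_t\|+\varepsilon\|z_t\|)$. Since $V^\star x\in\operatorname{range}F$,

$$
\|z_{t+1}\|\le(1-\eta)\|z_t\|+C\varepsilon\,(1+\|D_t\|+\varepsilon\|z_t\|). \tag{10}
$$

Subtracting (2) from the update of $F^\top w_t$ gives $D_{t+1}=A_tD_t+\zeta_t$, where

$$
A_t=I+\alpha\langle e_i(\gamma e_j-e_i)^\top\rangle_t,\qquad
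\|\zeta_t\|\le C\big[(\varepsilon+\eta)(1+\|D_t\|)+\varepsilon\|z_t\|\big]. \tag{11}
$$

**Step 2: Contraction.** Each $A_t$ is nonnegative with row sums at most one. The row of a visited pair has sum at most $1-\alpha(1-\gamma)/n$, and the row of an unvisited pair is a row of $I$. Applying successive matrices to the all-ones vector shows that a product over windows which visit every pair has $\infty$-norm at most $1-\alpha(1-\gamma)/n$.

The MDP is communicating and $p>0$. So there are $L$ and $\rho>0$ such that, given any past, the next $L$ windows visit every pair with probability at least $\rho$. Conditionally on the windows up to $s$, the mean of $\|A_{t-1}\cdots A_{s+1}\|_\infty$ therefore decays geometrically in $t-s$. Since those windows determine $\zeta_s$, unrolling the recursion gives

$$
\mathbb E\|D_t\|\le C\max_{s<t}\mathbb E\|\zeta_s\|. \tag{12}
$$

**Step 3: Induction.** We have $D_0=0$ and $z_0=0$. Suppose that $\mathbb E\|D_s\|\le1$ and $\varepsilon\mathbb E\|z_s\|\le1$ for all $s<t$. By (10), $\varepsilon\mathbb E\|z_s\|\le C\varepsilon^2\min\{t,1/\eta\}$ for $s\le t$. If $d=k$, then $z_s=0$. In both cases, (11) and (12) give

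$$
\mathbb E\|D_t\|+\varepsilon\mathbb E\|z_t\|\le C\beta_t,
$$

with $C$ independent of $t$. As $\beta_t$ is nondecreasing, the induction continues while $C\beta_t\le1$. Finally, $\|(P-P^\star)\tilde w_t\|\le C\varepsilon(1+\|D_t\|+\|z_t\|)$. ∎

## G Proof of Theorem 3.4

Write $M=M^\star+\varepsilon U$ and $V=V^\star+\varepsilon W$. Constants may now depend on $\Delta$.

### G.1 Proof of part 1

**Step 1: Accumulated updates change the scores.** Let $\mathcal X$ be the span of the possible tokens, so $\dim\mathcal X\le2k+1\le d$. Choose an orthonormal basis $G=[G_1\ G_2]$ of $\mathcal X$ in which $G_2$ spans $\mathcal X\cap\ker V^\star$. Put

$$
h_t=G^\top(P-P^\star)\tilde w_t,\qquad b_t=\sum_{s<t}\langle x\delta\rangle_s\in\mathcal X.
$$

Since $w_t=Vb_t$,

$$
h_t-h_0=\varepsilon\,G^\top U\,[\,V^\star G_1+\varepsilon WG_1\ \ \ WG_2\,]\operatorname{diag}(I,\varepsilon I)\,G^\top b_t.
$$

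For almost every $W$, the matrix $[V^\star G_1\ \ WG_2]$ has full column rank. For almost every $U$, multiplying it on the left by $G^\top U$ gives an invertible matrix. Hence $\|h_t-h_0\|\ge c\varepsilon^2\|b_t\|$ for small $\varepsilon$.

**Step 2: Reward noise accumulates.** Let $\bar r\in\mathbb R^k$ be the vector of mean rewards, and $\sigma^2>0$ the smallest reward variance. The linear functional $\psi(x)=r-\bar r^\top F^\top\phi$ is the centered reward of a token.

The reward axis lies in $\mathcal X$, so the coefficient of $r$ in $\delta$ is within $\|h_s\|$ of one in window $s$. Given the past and the pairs visited in that window, the other terms of $\delta$ are fixed. Since the variances lie in $[\sigma^2,1]$,

$$
\mathbb E\,\psi(\langle x\delta\rangle_s)\ge\sigma^2-\mathbb E\|h_s\|.
$$

If $\mathbb E\|h_s\|\le\sigma^2/2$ for all $s\le t$, then Step 1 gives

$$
t\sigma^2/2\le\mathbb E\psi(b_t)\le C\varepsilon^{-2}\,\mathbb E\|h_t-h_0\|\le C\varepsilon^{-2}\sigma^2.
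$$

So $\mathbb E\|h_s\|>\sigma^2/2$ for some $s=O(\varepsilon^{-2})$. The tokens span $\mathcal X$, so $\sup_x|x^\top(P-P^\star)\tilde w_s|\ge c\|h_s\|$. ∎

### G.2 Proof of part 2

The left inequality follows from Theorem 3.3, the gap $\alpha/(4n)$ in Theorem 3.1, and Markov's inequality. Outside the range of Theorem 3.3, it is trivial for large $C$. We prove the right inequality.

**Step 1: A frame independent of $\varepsilon$.** Fix $f$ with $\|f\|=\|\chi\|$. Partition $U=[U_1;U_2;U_3]$ like $M$, and set

$$
A=[\,\gamma f^\top(U_1+U_2);\ U_3\,],\qquad B=WZ,\qquad\Lambda(H)=A(I-HH^\top).
$$

For almost every $W$, $\operatorname{rank}[f\ B]=3$. Since $d-k\ge2$, $\Lambda(H_0)$ has rank two for almost every $A$. Lemma B.3 gives a frame $F$ with $F\chi=f$ and a number $\kappa_1>0$, both depending only on $(A,W)$, such that $\|S_1/\kappa_1+I\|<\varepsilon_0$, where

$$
Y_1=(I-FF^\top)B,\qquad S_1=AY_1.
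$$

**Step 2: The limit $\varepsilon\to0$.** At $\theta^\star$ we have $\Pi=I-FF^\top$, so $Y/\varepsilon\to Y_1$. From $X^\top MY=0$ and $X\chi=(f;0;0)$ we get $f^\top Y=\varepsilon f^\top U_1Y$. Substituting this into $S=Z^\top MY$ gives $S=\varepsilon AY$. Therefore

$$
S/\varepsilon^2\to S_1,\qquad f^\top YS^{-1}\to f^\top U_1Y_1S_1^{-1}.
$$

For small $\varepsilon$, condition (6) holds with $\kappa=\kappa_1\varepsilon^2$. Lemma B.1 and (5) then give, for all admissible laws,

$$
\mathbb E\,|f^\top(w_t-w_\infty)|^2\le Ce^{-c\varepsilon^2t}. \tag{13}
$$

**Step 3: The limiting preference stays away from zero.** As $\varepsilon\to0$, we have $u_0\to0$ and $y_0\to(0;1)$. Equation (5) at $t=0$ gives

$$
f^\top w_\infty\to-f^\top U_1v,\qquad v=Y_1S_1^{-1}(0;1).
$$

The vector $v$ is nonzero, because $Av=(0;1)$, and it depends only on $(A,W)$. With $U_1+U_2$, $U_3$ and $W$ held fixed, the limit is therefore nonzero for almost every $U_1$. The set of $\Delta$ that admit a frame with the strict inequality of Step 1 and a nonzero limit is open. By Fubini's theorem, it has full measure.

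Exchanging the two action features amounts to exchanging the two reward laws, which preserves (13). We may thus assume that the limit is negative, so $f^\top w_\infty\le-c$ for small $\varepsilon$. Action $+$ can be greedy only if $f^\top w_t\ge0$. By (13) and Markov's inequality, this has probability at most $Ce^{-\varepsilon^2t/C}$. ∎
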